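# How Long Does a Swarm Take to Settle? The Sharp Complexity of Swarm-Based Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swarm-Based Gradient Descent (SBGD) returns its lowest agent, but it imposes the full descent condition only on its heaviest agent. We ask how long each of them takes to reach $|\nabla F|\le\varepsilon$ when all $N$ agents survive. The heaviest agent needs $O(\varepsilon^{-2})$ iterations, independently of $N$. For the lowest agent, the worst case is a tower of $N-1$ exponentials topped by $\Theta(\varepsilon^{-2})$, with upper and lower bounds of the same height. The tower occurs in one dimension, and one of nearly the same height occurs with random initial data. For Morse functions the two tuning parameters of the method have a sharp threshold: the worst case is essentially exponential in $N$ if $pq\le1$, and is the full tower if $pq>1$. Finally, the lowest agents may accumulate at a point which is not critical.

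## 1. Introduction

Gradient descent with backtracking finds a point with $|\nabla F|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations. The reason is Armijo's rule [1], under which each step lowers $F$ by a fixed multiple of $|\nabla F|^2$.

The SBGD method of Lu, Tadmor and Zenginoğlu [8] relaxes this rule on purpose. Its agents carry masses, mass flows to the lowest agent, and the descent required of an agent shrinks with its mass. Light agents are thus free to explore. Two agents stand out at each iteration. The *minimizer* is the output of the method, and the *heaviest agent* obeys the full Armijo rule. An explorer which has just become the minimizer may be very light, so very little progress is required of it. How long can the output of the swarm stay far from stationary?

Let us recall what is known. For the default parameters, [8, Proposition 5.2] gives a summability bound on a product of the gradients at these two agents. It implies that the *smaller* of the two falls below $\varepsilon$ within $O(\varepsilon^{-4})$ iterations. The bound for random descent directions [9, Proposition 3.1] gives $O(\varepsilon^{-2-2p})$, where $p$ is the exponent of mass transfer. Neither says which agent becomes stationary, and the convergence rates in [8] assume that the two eventually coincide; see also the exposition [10]. The annealed and inertial swarms of [4, 6] replace backtracking by other dynamics.

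We show that the two agents behave very differently. Section 2 describes the iterations. In Section 3 we find that the height of the heaviest agent never increases, even when this agent changes. This yields the optimal count $O(\varepsilon^{-2})$, and it frees the rates of [8] from the assumption of coincidence. Section 4 bounds the waiting time for the minimizer by a tower of exponentials, and by a single exponential for Morse functions when $pq\le1$. Section 5 gives the corresponding lower bounds. In Section 6 we construct a swarm whose minimizers have a non-critical limit point.

Our examples borrow three devices. Prescribing the iterates and then interpolating the function is the method of Cartis, Gould and Toint [2]. An orbit which bounces across a well with little descent is the textbook motivation for Armijo's rule [3, §6.3]. Long passages near unstable critical points were used by Du et al. [5] to show that gradient descent can take exponential time to escape saddles. The new mechanism is a relay, in which the time wasted by one agent makes the next one exponentially lighter. The examples are finely tuned, and we make no claim that they describe typical runs.

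## 2. The SBGD iterations and their two waiting times

Fix $p,q,\delta,h_0>0$ and $\lambda,\gamma\in(0,1)$. The method of [8] has three components.

- **Agents.** There are $N$ agents, with positions $\mathbf x_i^n\in\mathbb R^d$ and masses $m_i^n$. Initially $m_i^0=1/N$.

- **Communication.** Let $i_n^-$ minimize $F(\mathbf x_i^n)$. Every other agent passes part of its mass to $i_n^-$:
$$
m_i^{n+1}=\big(1-(\eta_i^n)^p\big)m_i^n\quad(i\ne i_n^-),\qquad 
\eta_i^n=\frac{F(\mathbf x_i^n)-F^n_{\min}}{F^n_{\max}-F^n_{\min}+\delta}.\tag{2.1}
$$
Here $F^n_{\min}$ and $F^n_{\max}$ are the extreme heights in the swarm, and $\delta$ is the regularization in [8, (3.1)]. The total mass remains $1$.

- **Time stepping.** Let $i_{n+1}^+$ maximize $m_i^{n+1}$, and set $\widetilde m_i^{n+1}=m_i^{n+1}/\max_jm_j^{n+1}$. Then $\mathbf x_i^{n+1}=\mathbf x_i^n-h\nabla F(\mathbf x_i^n)$, where $h$ is the first of $h_0,\gamma h_0,\gamma^2h_0,\dots$ for which
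$$
F(\mathbf x_i^{n+1})\le F(\mathbf x_i^n)-\lambda(\widetilde m_i^{n+1})^q\,h\,|\nabla F(\mathbf x_i^n)|^2.\tag{2.2}
$$

Ties are broken arbitrarily. We assume that $F$ is bounded below and that $\nabla F$ is $L$-Lipschitz, and we set $M=\max_iF(\mathbf x_i^0)-\inf F$. Every $h\le2(1-\lambda)/L$ satisfies (2.2). Hence, as in [8, Lemma 5.1],
$$
F(\mathbf x_i^{n+1})\le F(\mathbf x_i^n)-c_0(\widetilde m_i^{n+1})^q|\nabla F(\mathbf x_i^n)|^2,\qquad c_0:=\lambda\min\Big\{h_0,\frac{2\gamma(1-\lambda)}L\Big\}.\tag{2.3}
$$

The minimizer and the heaviest agent are located at $\mathbf X_-^n=\mathbf x^n_{i_n^-}$ and $\mathbf X_+^n=\mathbf x^n_{i_{n+1}^+}$. We denote their heights by $f_n\le H_n$. Our subject is the pair of waiting times
$$
T_\pm(\varepsilon):=\inf\{n:\ |\nabla F(\mathbf X_\pm^n)|\le\varepsilon\}.
$$
We write $\exp_k$ for the $k$-fold iterate of the exponential function.

Some results use a Łojasiewicz bound. It requires a set $V$ of $K$ numbers, containing $\inf F$, and constants $\mu>0$, $\beta\in(1,2]$, such that
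$$
\mu\,\operatorname{dist}(F(\mathbf x),V)\le|\nabla F(\mathbf x)|^\beta\qquad\text{whenever } F(\mathbf x)\le\inf F+M.\tag{2.4}
$$
By compactness, coercive analytic functions satisfy (2.4) for some $\beta$ [7], and coercive Morse functions satisfy it with $\beta=2$.

### 2.1. Why the minimizer can stay light

The following heuristic guides the proofs. Suppose that a heavy agent rests at a critical point, and that a light minimizer lies at depth $G\ll1$ below it. The minimizer receives mass of order $G^p$, which obliges it to descend by about $G^{pq}$. If $pq\le1$, the gap grows at least geometrically. If $pq>1$, it can stay small for a long time. In a flat landscape this can happen for any $p,q$, because the heavy agent may follow the minimizer down.

Meanwhile, agents on higher ground lose mass exponentially fast. One of them can then take over as minimizer and stall for exponentially longer.

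### 2.2. The role of elimination

We keep all agents, as in the convergence theory of [8]; see Remark 5.5 there. The implementation in [8] discards agents whose mass falls below a threshold, for the sake of efficiency. If such a rule keeps the active masses above $m_*>0$, then (2.3) gives at once $T_-(\varepsilon)\le M/(c_0m_*^q\varepsilon^2)$. Our lower bounds show that this rule does more than save work: without it, no polynomial guarantee holds for the output.

## 3. The heaviest agent

We begin by observing that the heaviest agent cannot be overtaken by an agent above it.

**Lemma 3.1.** *For every $n$,*
$$
H_{n+1}\le H_n-c_0|\nabla F(\mathbf X_+^n)|^2.\tag{3.1}
$$

*Proof.* Let $i=i^+_{n+1}$ and $j=i^+_{n+2}$. Suppose that $F(\mathbf x_j^{n+1})>F(\mathbf x_i^{n+1})$. Then $j$ is not the minimizer at time $n+1$, and $\eta_j^{n+1}>\eta_i^{n+1}$. Since $m_j^{n+1}\le m_i^{n+1}$,
$$
m_j^{n+2}=\big(1-(\eta_j^{n+1})^p\big)m_j^{n+1}<\big(1-(\eta_i^{n+1})^p\big)m_i^{n+1}\le m_i^{n+2}.
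$$
This contradicts the choice of $j$. Hence $H_{n+1}\le F(\mathbf x_i^{n+1})$, and we apply (2.3) with $\widetilde m_i^{n+1}=1$. $\square$

**Theorem 3.2.** *For all $N,p,q$,*
$$
\sum_{n\ge0}|\nabla F(\mathbf X_+^n)|^2\le\frac M{c_0},\qquad T_+(\varepsilon)\le\frac M{c_0\varepsilon^2}.
$$
*The heights $f_n$ and $H_n$ decrease to a common limit $f_\infty$. If (2.4) holds, then*
$$
0\le f_n-f_\infty\le H_n-f_\infty=\begin{cases}O(e^{-c_0\mu n}),&\beta=2,\\ O(n^{-\beta/(2-\beta)}),&\beta<2.\end{cases}
$$

*Proof.* The first two bounds follow by summing (3.1). Both sequences of heights are non-increasing. If their limits differed, then for all large $n$ the agent $i^+_{n+1}$ would shed at least a fixed fraction of its mass at time $n$. The largest mass would tend to zero, although it is at least $1/N$.

Under (2.4), the convergence $\nabla F(\mathbf X_+^n)\to0$ gives $f_\infty\in V$. Thus $e_n:=H_n-f_\infty$ equals $\operatorname{dist}(H_n,V)$ for large $n$, and
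$$
e_{n+1}\le e_n-c_0(\mu e_n)^{2/\beta}.
$$
This settles the case $\beta=2$. If $\beta<2$, convexity shows that $e_n^{1-2/\beta}$ increases by at least a fixed amount per step, as long as $e_n>0$. $\square$

**Remark 3.3.** The comparison of masses in Lemma 3.1 does not involve the marching direction. Together with the descent bound [9, (2.4)], it gives the same $O(\varepsilon^{-2})$ estimate for swarm-based random descent.

## 4. The minimizer: upper bounds

Fix a finite integer $T\le T_-(\varepsilon)$, and let
$$
B(s):=\#\{n<T:\ m^{n+1}_{i_n^-}\ge s\}
$$
count the steps whose minimizer has mass at least $s$. By (2.3), each such step lowers $f_n$ by at least $c_0\varepsilon^2s^q$. Therefore
$$
B(s)\le \frac{M}{c_0\varepsilon^2s^q}.\tag{4.1}
$$
In one step, every agent retains at least the fraction $\vartheta:=1-\big(M/(M+\delta)\big)^p$ of its mass. We set
$$
E:=1+\frac{MN^q}{c_0\varepsilon^2},\qquad \alpha:=1+q\log\frac1\vartheta .
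$$

### 4.1. A hierarchy of masses

The lightest agents, taken as a group, lose mass only when the minimizer lies outside the group. This leads to a recursion with exactly $N$ levels.

**Lemma 4.1.** *There are integers $B_0=0,B_1,\dots,B_N=T$ such that $B_{k+1}\le B(\vartheta^{B_k}/N)$ for $0\le k<N$.*

*Proof.* For $1\le k\le N$, let $s_k$ be the minimum over $0\le n\le T$ of the average of the $N-k+1$ smallest masses at time $n$. Put $B_k=B(s_k)$. Then $s_1=1/N$ and $B_N=T$. Since $B$ is non-increasing, it suffices to show that $s_{k+1}\ge\vartheta^{B_k}/N$ for $1\le k<N$.

Let $S^n$ be the sum of the $N-k$ smallest masses at time $n$. For $n<T$, let $J$ be a set of $N-k$ lightest agents at time $n+1$.

*Case (i):* $i_n^-\in J$. No mass leaves $J$ in this step, so $S^{n+1}\ge\sum_{i\in J}m_i^n\ge S^n$.

*Case (ii):* $i_n^-\notin J$. Then $m_{i_n^-}^{n+1}$ is at least the $(N-k+1)$-th smallest mass, and hence at least $s_k$. This case occurs at most $B_k$ times, and each time $S^{n+1}\ge\vartheta S^n$.

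Thus $S^n\ge\vartheta^{B_k}(N-k)/N$ for all $n\le T$. $\square$

**Theorem 4.2.** *For all $N,p,q$,*
$$
T_-(\varepsilon)\le\exp_{N-1}(2\alpha E).
$$
*Moreover, $\liminf_{n\to\infty}|\nabla F(\mathbf X_-^n)|=0$.*

*Proof.* Lemma 4.1 and (4.1) give $B_{k+1}\le Ee^{\alpha B_k}$. Let $Y_k=\exp_{k-1}(2\alpha E)$. Then $2\alpha B_1\le Y_1$. If $2\alpha B_k\le Y_k$, then
$$
2\alpha B_{k+1}\le Y_1e^{Y_k/2}\le e^{Y_k}=Y_{k+1},
$$
because $Y_1\le Y_k\le e^{Y_k/2}$. Hence $T=B_N\le Y_N$.

The argument can be restarted at any time, with $1/N$ replaced by the smallest current mass. So for each $\varepsilon>0$ we have $|\nabla F(\mathbf X_-^n)|\le\varepsilon$ infinitely often. $\square$

### 4.2. Morse functions and the range $pq\le1$

In this range the power of $1/s$ in (4.1) can be replaced by a logarithm.

**Theorem 4.3.** *Assume that $pq\le1$ and that (2.4) holds with $\beta=2$. Then*
$$
T_-(\varepsilon)\le(1+P)^N,\qquad P:=12K\Big(1+\frac1\rho\Big)(\alpha+\log E),\qquad \rho:=\frac{c_0}2\min\Big\{\mu,\frac{\varepsilon^2}{M+\delta}\Big\}.
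$$

For fixed parameters of the method, $P$ is bounded by a polynomial in $K$, $L$, $M$, $1/\mu$, $1/\varepsilon$ and $\log N$.

*Proof.* Let $n<T$. As in the proof of [8, Proposition 5.2], we use the fact that the minimizer receives what the heaviest agent sheds. Its relative mass is therefore at least $\big((H_n-f_n)/(M+\delta)\big)^p$. Since $pq\le1$, (2.3) gives
$$
f_n-f_{n+1}\ge c_0\varepsilon^2\,\frac{H_n-f_n}{M+\delta}.
$$
Also $H_n-H_{n+1}\ge c_0\mu\operatorname{dist}(H_n,V)$, by Lemma 3.1. The midpoint $Z_n=(f_n+H_n)/2$ thus satisfies
$$
Z_n-Z_{n+1}\ge\rho\big(\operatorname{dist}(H_n,V)+H_n-f_n\big)\ge\rho\operatorname{dist}(Z_n,V).\tag{4.2}
$$

Put $\zeta=c_0\varepsilon^2s^q$. Each step counted by $B(s)$ lowers $Z_n$ by at least $\zeta/2$. So at most $4K$ of these steps have $\operatorname{dist}(Z_n,V)<\zeta$.

For $j\ge0$, the condition $2^j\zeta\le\operatorname{dist}(Z_n,V)<2^{j+1}\zeta$ confines $Z_n$ to $2K$ intervals of length $2^j\zeta$. By (4.2), each of these intervals contains $Z_n$ for at most $1+1/\rho$ values of $n<T$. Since $\operatorname{dist}(Z_n,V)\le M$, we obtain
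$$
B(s)\le6K\Big(1+\frac1\rho\Big)\Big(1+\log_2^+\frac M\zeta\Big).
$$
For $s=\vartheta^{B_k}/N$ we have $M/\zeta\le Ee^{\alpha B_k}$. Lemma 4.1 now gives $B_{k+1}\le P(1+B_k)$, and hence $1+B_N\le(1+P)^N$. $\square$

## 5. The minimizer: lower bounds

From now on $d=1$ and $h_0=1$. Other values of $h_0$ reduce to this one by rescaling $x$. The parameters $\lambda,\gamma$ are arbitrary, and $C,c$ denote positive constants which depend only on $p,q,\delta$.

**Theorem 5.1.** *Let $N\ge2$ and $0<\varepsilon\le1$. In each of the following cases there are a coercive $F\in C^\infty(\mathbb R)$ with $|F''|\le C$, and initial positions with $M\le CN$, having the stated properties.*

*(a) For any $p,q$, we have $T_-(\varepsilon)\ge\exp_{N-1}(\varepsilon^{-2})$.*

*(b) For $pq>1$, the same bound holds, and $F$ is a Morse function satisfying (2.4) with $\beta=2$, $K\le CN^2$ and $1/\mu\le CN\varepsilon^{-2}$.*

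*(c) For any $p,q$, we have $T_-(\varepsilon)\ge2^{N-1}\varepsilon^{-2}$, and $F$ is a Morse function with the bounds in (b).*

*During these iterations the agents stay in an interval of length $CN^2/\varepsilon$. The lower bounds persist under sufficiently small perturbations of the initial positions, and of $F$ in $C^1$.*

Two comments precede the proof. First, (a) matches the height of the tower in Theorem 4.2. For fixed $N$ and sufficiently large fixed $L,M$, the worst case of $T_-(\varepsilon)$ is therefore $\exp_{N-1}(\Theta(\varepsilon^{-2}))$.

Second, (b) shows that the condition $pq\le1$ in Theorem 4.3 is sharp, and (c) shows that exponential dependence on $N$ cannot be avoided there. The choices $(p,q)=(1,1)$ and $(2,\frac12)$ singled out in [8] lie exactly on the threshold. The choice $(2,1)$, used there in dimension 20, lies beyond it.

### 5.1. A relay of light minimizers

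We distribute the agents among $R\le N$ *roles*. For Theorem 5.1 we take $R=N$. Time is divided into $R$ consecutive phases of lengths $\tau_1,\dots,\tau_R$, and role $k$ will supply the minimizer in phase $k$. Fix $W\ge1$ and $Q$ with
$$
\Big(1-\Big(\frac W{W+1+\delta}\Big)^p\Big)^q\le2^{-8},\qquad Q=400N^q(1+\delta^{-p})^q.
$$
In case (a), let $s=2$. In case (b), choose $s$ so large that $s-2\ge(s+1+q)/(pq)$; this is where $pq>1$ is used. Let $\tau_1=\lceil C_1N\varepsilon^{-2}\rceil$, and for $k\ge2$ set
$$
\begin{aligned}
&\tau_k=\lfloor e^{\tau_{k-1}/(s+1)}\rfloor,&&\zeta_k=\tau_k^{-s}&&\text{in cases (a), (b)},\\
&\tau_k=2\tau_{k-1},&&\zeta_k=4^{-\tau_k}&&\text{in case (c)}.
\end{aligned}
$$

We take $C_1=C_1(p,q,\delta)$ large. In cases (a) and (b), the numbers $S_k=\tau_k/(2s+2)$ then satisfy $S_1\ge\varepsilon^{-2}$ and $S_k\ge e^{S_{k-1}}$. Hence $\tau_R\ge\exp_{R-1}(\varepsilon^{-2})$. In case (c), $\tau_R\ge2^{R-1}\varepsilon^{-2}$.

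For $k\ge2$ we also have $\tau_k\ge Q$ in cases (a) and (b), and $4^{\tau_k}\ge Q$ in case (c). In all cases it follows that
$$
2^{-8\tau_{k-1}}\le\zeta_k/Q.\tag{5.1}
$$
Define the gaps $G_k\in(0,1]$ by $G_1=1$ and
$$
\tau_kG_k^p=(\zeta_k/Q)^{1/q},\qquad k\ge2.\tag{5.2}
$$
In case (b), our choice of $s$ gives
$$
G_k\ge\tau_k^{-(s+1+q)/(pq)}\ge\tau_k^{2-s}\ge2\tau_k\zeta_k,\qquad k\ge2.\tag{5.3}
$$

Consider orbits $y_j^{n+1}=y_j^n-F'(y_j^n)$ of plain gradient descent, for $1\le j\le R$. We call them a *relay* if the following hold at every time $n$ of every phase $k$.

- **(R1)** The difference $F(y_j^n)-F(y_k^n)$ lies in $(0,G_k)$ for $j<k$, and in $(W,W+1)$ for $j>k$.
- **(R2)** $|F'(y_k^n)|>\varepsilon$.
- **(R3)** Except at the last time of phase $R$, we have $F(y_j^n)-F(y_j^{n+1})>\kappa|F'(y_j^n)|^2$. Here $\kappa=\zeta_k/400$ if $j=k\ge2$, and $\kappa=1$ otherwise.

**Lemma 5.2.** *Given a relay, place each of the $N$ agents at one of the points $y_j^0$, so that all these points are occupied. Then, for any positive initial masses with sum one, $T_-(\varepsilon)\ge\tau_1+\dots+\tau_R$.*

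*Proof.* We show by induction that every agent accepts the first trial step $h=1$, and so follows its orbit. The claim then follows from (R1) and (R2).

Suppose that the agents have followed their orbits up to a time $n$ in phase $k$. By (R3), it is enough to show, for $k\ge2$, that the agents of role $k$ have $(\widetilde m_i^{n+1})^q\le\zeta_k/400$.

Consider the total mass of the roles $j\ge k$. Throughout phase $k-1$ these agents had $\eta_i\ge W/(W+1+\delta)$. By (5.1), their total mass at the start of phase $k$ is at most $(\zeta_k/Q)^{1/q}$.

During phase $k$, this total grows only by the mass shed by the roles $j<k$. That is at most $(G_k/\delta)^p$ per step. By (5.2), the total at time $n+1$ is at most $(1+\delta^{-p})(\zeta_k/Q)^{1/q}$. The largest mass is at least $1/N$, so the definition of $Q$ gives the required bound. $\square$

### 5.2. Construction of the landscape

*Proof of Theorem 5.1.* We prescribe $F$ and $F'$ along a relay, and then interpolate.

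**Step 1: stations.** Each role spends each phase at one *station*. Given the length $\tau$ of the phase and a parameter $\sigma\ge0$, put
$$
\Delta_t=\sigma+\tfrac32\,4^{t+2-\tau}\quad(0\le t\le\tau-2),\qquad D_t=\sum_{i<t}\Delta_i\le2+\sigma\tau .
$$
Note that $\Delta_t\le\Delta_{t+1}\le4\Delta_t$. A station with starting height $v$ consists of nodes $z_0,\dots,z_{\tau-1}$ carrying the data
$$
F(z_t)=v-D_t,\qquad F'(z_t)=z_t-z_{t+1}\quad(t\le\tau-2),\qquad F'(z_{\tau-1})=-50.
$$
There are two types of station.

- In a *slide*, $z_{t+1}=z_t+g_t$ with $g_t=\sqrt{2\Delta_t/3}$. Its length is at most $2+\tau\sqrt\sigma$. If $\sigma=0$, then $g_{t+1}=2g_t$, and the data at $z_0,\dots,z_{\tau-2}$ come from a parabola with $F''=-1$. In this case we define $F$ to be that parabola on the whole interval where its slope lies in $[-1,1]$. This interval has length $2$ and ends at $z_{\tau-2}$. We add its left endpoint as a node.

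- In a *well*, used only when $\sigma\tau\le1$, we set $z_t=z+(-1)^tr_t$, where $z$ is the center and $r_t=\sqrt{100-D_t}\in[9.8,10]$. Thus $|F'(z_t)|=r_t+r_{t+1}\in[19,20]$ for $t\le\tau-2$.

**Step 2: assembling the relay.** In phase 1, every role uses a slide with $\sigma=2\varepsilon^2$. In phase $k\ge2$, role $k$ uses a well and all other roles use slides, with the following parameters.

| | (a) | (b) | (c) |
|---|---|---|---|
| $\sigma$ for the well | $\zeta_k$ | $\zeta_k$ | $0$ |
| $\sigma$ for the slides | $\zeta_k$ | $0$ | $0$ |

The starting heights in phase $k$ are $v_k$ for role $k$, $v_k+G_k/2$ for the roles $j<k$, and $v_k+W+G_k/2$ for the roles $j>k$. We take $v_1=0$, and we let $v_{k+1}$ lie $W+2502$ below the last height of role $k$ in phase $k$.

For each role, put the first node of each station $50$ to the right of the last node of the preceding station. The nodes then form an orbit. No station extends more than $20$ to the left of $z_0$ or more than $20$ to the right of $z_{\tau-1}$. Hence consecutive stations are separated by a distance between $10$ and $50$.

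The stations of one role form a *block* of length at most $CN/\varepsilon$. Place the blocks along the line with gaps of length $N$. Add a node at distance $N$ beyond each end, with value $0$, and with slope $-1$ on the left and $+1$ on the right. Continue $F$ linearly beyond these two nodes. All values prescribed at nodes lie in $[-CN,C]$.

We check the three conditions. In cases (a) and (c), and in phase 1 of case (b), the height differences are constant during a phase. In the later phases of case (b) they grow by less than $\tau_k\zeta_k\le G_k/2$, by (5.3). This proves (R1).

Condition (R2) holds because $g_t>\varepsilon$ in phase 1, while $|F'|\ge19$ at the nodes of wells and at the last node of every station.

For (R3), a step along a slide descends by $\frac32g_t^2$. A step between stations descends by more than $50^2$. A step within a well descends by $\Delta_t>\zeta_k$, and its squared slope is at most $400$.

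**Step 3: interpolation.** We make $F'$ continuous and piecewise linear. Consider two adjacent nodes between which $F$ is not yet defined. Let $\ell$ be their distance, $u,\bar u$ their slopes, and $S$ the secant slope of their values.

*Case (i).* Both nodes are among $z_0,\dots,z_{\tau-2}$, either in one slide or on one side of a well. Let $F'$ be linear on each half of the interval, with midpoint value $2S-(u+\bar u)/2$. Its mean is then $S$. With $e=|u-S|+|\bar u-S|$, the midpoint value is within $e/2$ of $S$, and $|F''|\le3e/\ell$.

In a slide we have $\ell=g_t$, $S=-\frac32g_t$ and $g_t\le g_{t+1}\le2g_t$. Hence $e\le\ell$, and $|F'|\ge g_t$ on the interval.

In a well the two nodes are $z_t$ and $z_{t+2}$. Put $d_t=r_t-r_{t+1}=\Delta_t/(r_t+r_{t+1})$, so that $d_{t+1}\le5d_t$. Then
$$
\ell=d_t+d_{t+1}\le\tfrac15,\qquad |S|=r_t+r_{t+2},\qquad e=d_t+2d_{t+1}+d_{t+2}\le7\ell .
$$
Hence $|F''|\le21$ and $|F'|\ge18$ on the interval.

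*Case (ii).* There are $O(R^2)$ other pairs. They satisfy $\frac1{20}\le\ell\le CN$ and $|u|,|\bar u|,|S|\le C$. Let $F'$ be linear on each third of the interval, with interior values
$$
w_1=1+|\Sigma|,\qquad w_2=\Sigma-w_1,\qquad\text{where } \Sigma=3S-\tfrac12(u+\bar u).\tag{5.4}
$$
Again the mean of $F'$ is $S$. Moreover $|w_1|,|w_2|\ge1$ and $|F'|,|F''|\le C$.

The resulting function is coercive, with $|F''|\le C$ and $F\ge-CN$.

**Step 4: smoothing.** Convolve $F$ with a narrow, even, nonnegative mollifier. This preserves the bound on $F''$ and changes $F$ arbitrarily little in $C^1$. It leaves $F'$ unchanged outside small neighborhoods of its corners.

Conditions (R1)–(R3) are finitely many strict inequalities along orbits of finite length. They therefore persist under this change, and under the perturbations in the statement. Lemma 5.2 now gives the three lower bounds.

It remains to verify (2.4) in cases (b) and (c). In these cases all slides after phase 1 are parabolas, so before smoothing we had $|F'|\ge\varepsilon$ at every corner of $F'$. There is one zero of $F'$ on each parabola, and there are at most three on each interval of case (ii). There are no others. The set $V$ of critical values thus has at most $CN^2$ elements.

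On a linear piece of $F'$ containing a zero $x^*$, we have $|F''|\ge c\varepsilon/N$ and
$$
|F'(x)|^2=2|F''|\,|F(x)-F(x^*)|.
$$
Everywhere else $|F'|\ge\varepsilon/2$, while $\operatorname{dist}(F,V)\le M$ on the sublevel set in (2.4). So $F$ is Morse, and (2.4) holds with $\beta=2$ and $\mu=c\varepsilon^2/N$. $\square$

**Remark 5.3.** In phase 1 all agents have slope larger than $\varepsilon$ in absolute value. Hence $T_+(\varepsilon)\ge\tau_1\ge cM\varepsilon^{-2}$, and the bound on $T_+$ in Theorem 3.2 is sharp for every $N\ge2$.

### 5.3. Random initial data

SBGD is normally started from uniformly distributed positions. This does not remove the tower.

**Theorem 5.4.** *Let $p,q>0$, $N\ge3$ and $R=\lfloor N/(2\log N)\rfloor$. There are a coercive $F\in C^\infty(\mathbb R)$ and an interval $I$, with $L$, $M$ and $|I|$ at most $CN^6$, such that for independent initial positions uniformly distributed on $I$,*
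$$
\mathbb P\big(T_-(1)\ge\exp_{R-1}(1)\big)\ge1-\frac1N .
$$

*Proof.* Take the $R$ blocks of case (a) with $\varepsilon=1$. Let $\theta=1/(4N^2)$ and $\Lambda=CN^3$, with $C$ so large that $\theta\Lambda$ exceeds twice the length of each block and $\Lambda^2\ge2(W+1)$. Divide $I=[0,2R\Lambda]$ into $R$ equal cells. Translate block $j$ so that $y_j^0$ is the center of cell $j$, and set
$$
F(x)=\Lambda^2+\tfrac12(x-y_j^0)^2\qquad\text{for }\theta\Lambda\le|x-y_j^0|\le(1-\theta)\Lambda.\tag{5.5}
$$
Fill the remaining gaps by (5.4), extend linearly at both ends, and smooth as before. The gaps have lengths comparable to $\theta\Lambda$, and the values across them differ by $O(\Lambda^2)$. Hence $L\le C\theta^{-2}$ and $M\le C\Lambda^2$.

An agent starting in the region (5.5) has $|F'|>1$. The trial step $h=1$ takes it exactly to $y_j^0$. This step descends by more than $|F'|^2$, so it is accepted. Smoothing affects these statements only on an arbitrarily short set of starting points.

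The probability that some agent misses the regions (5.5) is at most $2\theta N=1/(2N)$. The probability that some cell is empty is at most $Re^{-N/R}\le R/N^2<1/(2N)$. Outside these events, Lemma 5.2 applies from time $1$. $\square$

## 6. A non-critical limit point

The lower limit in Theorem 4.2 cannot be replaced by a limit. In particular, the conclusion of [8, Theorem 5.4 and Remark 5.5], that every limit point of the minimizers is critical, requires a further hypothesis when all agents survive. By Theorem 3.2, it does hold for the heaviest agents.

**Theorem 6.1.** *For any $p,q$ there are a coercive $F\in C^2(\mathbb R)$ with bounded $F''$, and a swarm of two agents, such that $\{\mathbf X_-^n\}$ is bounded and has a limit point where $|F'|=2$.*

*Proof.* The first agent will bounce in a well. It will be the minimizer only at rare times, and by a tiny margin.

**The first orbit.** Let $e^A=4+4p$, and for large $t$ define
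$$
\xi(t)=t^{-2\omega(\log\log t)},\qquad\omega(z)=\exp\Big(-A\sin^2\frac z{2A}\Big).
$$
We have $e^{-A}\le\omega\le1$ and $|\omega'|\le\omega/2$. Therefore $\xi\ge t^{-2}$, $\xi\to0$, $-\xi'\asymp\xi/t$ and $\xi''=O(\xi/t^2)$.

Define $u(r)=0$ for $r\le1$, and $u(1+\xi(t))=\xi(t)-\xi(t+1)$. Then $u\in C^1$, because $u'(1+\xi(t))=1-\xi'(t+1)/\xi'(t)\to0$. For a large integer $n_0$, set
$$
F(x)=\int_1^{|x|}\big(2r-u(r)\big)\,dr,\qquad|x|\le1+\xi(n_0).
$$
The points $x^n=(-1)^n(1+\xi(n))$, $n\ge n_0$, form an orbit with step size $1$. With $a(t)=F(1+\xi(t))$, their heights satisfy
$$
a(n)-a(n+1)\ge cn^{-3}.\tag{6.1}
$$

**The second orbit.** Write $a(t)=2\xi(t)k(t)$. Since $F\in C^2$ and $F'(1)=2$, we have $k\to1$ and $k'=O(|\xi'|)=o(1/t)$. Put $b(t)=2t^{-2}k(t)$. Then $b\le a$ and $-b'(t)\sim4t^{-3}$.

Equality $a=b$ holds exactly at the times $t_j$ with $\log\log t_j=2\pi Aj$. At these times $1-\omega$ has a double zero, so $a(n_j)-b(n_j)=O(n_j^{-4})$ for $n_j=\lceil t_j\rceil$. Define $b_n=b(n)$, except that $b_{n_j}=a(n_j)+e^{-n_j}$. Then $\Delta_n:=b_n-b_{n+1}\sim4n^{-3}$.

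Let $y^{n_0}=10$ and $y^{n+1}=y^n+\sqrt{\Delta_n}$. This sequence converges. Let $\ell_n(x)=b_n-\sqrt{\Delta_n}\,(x-y^n)$, and on $[y^n,y^{n+1}]$ put
$$
F(x)=\ell_n(x)+\chi\Big(\frac{x-y^n}{\sqrt{\Delta_n}}\Big)\big(\ell_{n+1}(x)-\ell_n(x)\big).
$$
Here $\chi$ is a fixed smooth function, equal to $0$ near $0$ and to $1$ near $1$. The two lines meet at $y^{n+1}$, so $|F''|\le C\big|1-\sqrt{\Delta_{n+1}/\Delta_n}\big|\to0$. Thus $F$ continues by zero past $\lim y^n$ as a $C^2$ function. The points $y^n$ form an orbit with step size $1$, and these steps satisfy (2.2) for any mass.

**The start.** Number the iterations from $n_0-1$. Start the agents at two points away from the intervals used so far, with slopes prescribed so that unit steps lead to $x^{n_0}$ and $y^{n_0}$. Choose the values at these points so large that both steps are accepted. Choose the first value so much larger than the second that $m_1^{n_0}\le e^{-n_0}$. Then extend $F$ to a coercive $C^2$ function with bounded second derivative.

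**The masses.** Suppose that both agents have followed their orbits up to time $n\ge n_0$. The first agent has been the minimizer exactly at the times $n_j$, and at time $n_j$ it gained at most $(e^{-n_j}/\delta)^p$.

Let $\nu=e^{-2\pi A}$. Since $\omega$ has period $2\pi A$, some $t\in[n^\nu,n]$ has $\xi(t)=t^{-1/(2+2p)}$.

*Case (i):* $t/2\ge n_0$. For all integers $i\in[t/2,t]$ we have
$$
a(i)-b_i\ge a(t)-Ct^{-2}\ge t^{-1/(2+2p)}.
$$
At each of these times the first agent sheds at least the fraction $ct^{-1/2}$ of its mass. Including its later gains, $m_1^{n+1}\le e^{-c\sqrt t}+Ce^{-pt}$.

*Case (ii):* $t/2<n_0$. Then $m_1^{n+1}\le e^{-n_0}+Ce^{-pn_0}$, and $n_0>n^\nu/2$.

In both cases $\widetilde m_1^{n+1}\le C\exp(-cn^{\nu/2})$, with constants independent of $n_0$. If $n_0$ is large, then (6.1) and $|F'(x^n)|\le3$ show that the first agent accepts the unit step. This closes the induction.

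Hence $\mathbf X_-^{n_j}=x^{n_j}$ for all large $j$. These points accumulate at $1$ or at $-1$, where $|F'|=2$. $\square$
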